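# Sampling without Learning: Quasi-Polynomial Evaluation Cost for High-Dimensional Gaussian-Process Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of a black-box density on $[0,1]^d$ are needed to sample from it. The log-density is drawn from a known isotropic Gaussian process, with variance proportional to $d$ and length scale proportional to $\sqrt d$. For every Hölder continuous scale mixture of Gaussian kernels, and any fixed hyperparameters, $d^{O(\log(d/\varepsilon))}$ evaluations suffice for expected total variation error $\varepsilon\ge e^{-cd}$. The sampler draws from GP-UJB, the selection criterion of bandit importance sampling. For Matérn kernels and fixed $\varepsilon$, it succeeds while the regression variance is still at least $d/\operatorname{polylog}d$ on almost all of the domain. Conversely, for a family that includes all Matérn kernels but not the Gaussian kernel, there are fixed hyperparameters for which every adaptive strategy needs $d^{\Omega(\log d)}$ evaluations, even for constant error in total variation or maximum mean discrepancy. For these models the evaluation cost of sampling is $d^{\Theta(\log d)}$. Computation between evaluations is not counted.

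## 1 Introduction

When a likelihood takes hours to compute, the cost of Bayesian inference is the number of likelihood evaluations. A common response is to model the log-density as a Gaussian process (GP) and let that model choose where to evaluate. Matsubara et al. (2025) developed this idea into bandit importance sampling (BIS). Their default criterion, GP-UJB, is the conditional expectation of the unnormalized density given the evaluations so far. They prove consistency and report large savings in two to four dimensions. They regard expensive densities in high dimension as intractable, and leave the design of suitable criteria open.

Existing theory supports this pessimism. In the worst case, sampling a smooth non-log-concave density takes exponentially many evaluations (He and Zhang, 2025). Standard guarantees for GP surrogates bound the sampling error by the regression error (Stuart and Teckentrup, 2018), which decays like $N^{-O(1/d)}$ for Matérn kernels. Neither fact settles the question for a target that follows the GP model. Such a target need not resemble a worst case, and sampling from it need not require learning it.

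**Contribution.** We prove three results for isotropic GP log-densities, in the scaling where fluctuations of the log-density compete with entropy.

1. *Quasi-polynomially many evaluations suffice, for any fixed hyperparameters.* After one fixed design of $d^{O(\log d)}$ points, GP-UJB gives accurate normalizing constants and expectations (Theorem 1). Repeating the design on nested cubes gives a sample that is accurate in total variation (Theorem 2).
2. *The surrogate need not converge.* For Matérn kernels, its variance at this budget remains nearly as large as the prior variance. Omitting the exploration term of GP-UJB then makes the normalizing constant wrong by a factor $\exp(d/\operatorname{polylog}d)$ (Proposition 2).
3. *The order $\log d$ of the exponent is optimal.* Under a tail condition that Matérn kernels satisfy, with a short length scale and a suitable amplitude, the target has a dominant region that no strategy finds within $d^{\log d}$ evaluations (Theorem 3).

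**Scope.** We count exact evaluations, and the kernel and its hyperparameters are known. Constructing the design and drawing from GP-UJB may take exponential time, so we do not claim a practical algorithm. Errors are averaged over the GP, except in Proposition 3, which treats fixed functions. The lower bound does not cover the Gaussian kernel, all hyperparameters, or estimation of the normalizing constant alone.

**Structure.** Section 2 recalls GP-UJB and isotropic kernels. Section 3 introduces the design and the sampler, and Section 4 gives their guarantees. Section 5 presents the lower bound. Sections 6 and 7 discuss related work and open questions. Proofs are in the supplementary material.

## 2 Background

### 2.1 GP Regression and GP-UJB

Let $f$ be a centered GP on $\Theta$ with covariance $k$. Put $q=e^f$, $Z=\int_\Theta q$ and $p=q/Z$. Given $N$ exact values, $f$ is again a GP, with mean $m_N$, covariance $k_N$ and variance $\sigma_N^2(\theta)=k_N(\theta,\theta)$. The usual regression formulas remain valid for sequentially chosen points. With the exponential link, GP-UJB is
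$$
U_N(\theta)=\mathbb E[q(\theta)\mid\text{data}]=\exp\big(m_N(\theta)+\tfrac12\sigma_N^2(\theta)\big).
$$
Matsubara et al. (2025) interpret $U_N-e^{m_N}$ as an exploration term. We write $k'\preceq k$ when $k-k'$ is a positive semidefinite kernel. In particular, $k_N\preceq k$.

### 2.2 Isotropic Kernels

By Schoenberg (1938), the continuous radial correlation functions that are valid in every dimension and vanish at infinity are the mixtures
$$
\kappa(u)=\int_{(0,\infty)}e^{-tu^2}\,\nu(dt),\tag{1}
$$
where $\nu$ is a probability measure. We assume the first condition below throughout. The second is used only for the lower bound.

**Kernel Condition:** $\kappa$ has the form (1), and $1-\kappa(u)\le C_\kappa u^{2\alpha}$ for some $C_\kappa,\alpha>0$.

**Tail Condition:** For some $a>0$, we have $\nu([T,2T])\ge e^{-aT}$ for all large $T$.

For the Matérn kernel of smoothness $s$, the measure $\nu$ is inverse gamma and $\nu([T,2T])\asymp T^{-s}$. For rational quadratic kernels it is gamma. For $e^{-u^\gamma}$ with $0<\gamma<2$ it is positive stable. All these kernels satisfy both conditions. The Gaussian kernel satisfies only the first.

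## 3 General Framework

**Setup:** Let $\Theta=[0,1]^d$. Fix $\kappa$, an amplitude $\beta>0$ and a length scale $\ell>0$, all independent of $d$. The covariance of $f$ is
$$
k(\theta,\theta')=\beta^2d\;\kappa\big(D(\theta,\theta')\big),\qquad D(\theta,\theta')=\frac{\|\theta-\theta'\|}{\ell\sqrt d}.
$$
Write $B(\theta,u)=\{\theta'\in\Theta:D(\theta,\theta')\le u\}$. A *strategy* chooses each evaluation point in $\Theta$, and its final output, as a measurable function of earlier values and an independent random seed. BIS is a strategy, whatever its pool and criterion.

This is the usual high-dimensional scaling of isotropic fields (see Benning and Döring, 2026). For smooth $\kappa$, every partial derivative of $f$ has variance of order one, so each coordinate affects the density appreciably. The range of $f$ is of order $d$.

### 3.1 Short-Range Designs

Our design aims to remove correlations between regression errors at distant points. It allows the errors themselves to stay large.

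**Proposition 1.** *For each $\delta\in(0,1)$ there is a constant $C_\delta\ge2$, depending only on $\delta$, with the following property. Let $Q\subset\Theta$ be an axis-parallel cube, and let $1\le n\le d/C_\delta$ be an integer. There exist a set $X(Q,n,\delta)\subset Q$ of at most $d^{C_\delta n}$ points and a continuous positive semidefinite kernel $R$ on $Q$ such that:*

1. *$k_N\preceq\beta^2d\,R$ on $Q$ for every design containing $X(Q,n,\delta)$;*
2. *$|R|\le e^{10n}$ everywhere;*
3. *$|R(\theta,\theta')|\le e^{-n}$ whenever $\|\theta-\theta'\|\ge\delta\operatorname{diam}Q$.*

### 3.2 Sampling from GP-UJB

**Algorithm 1: Dyadic GP-UJB Sampling**

*Input:* order $n$, range $\delta$, depth $J$. Set $Q_0=\Theta$.

1. For $j=0,\dots,J-1$:
   - Evaluate $f$ on $X(Q_j,n,\delta)$ and update GP-UJB.
   - Split $Q_j$ into $2^d$ equal cubes. Choose $Q_{j+1}$ among them with probability proportional to the integral of GP-UJB.
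2. Evaluate $f$ at the center of $Q_J$ and update GP-UJB.

*Output:* a point $\theta^*\in Q_J$, drawn with density proportional to GP-UJB.

**Remark 1 (Why Averaging Occurs).** Given the data, the ratio $q/U_N$ has mean one and variance at most $e^{\beta^2d}$. By Proposition 1, it behaves as if its correlations had range $\delta\operatorname{diam}Q$. A ball of that radius occupies a fraction at most $(5\delta)^d$ of $Q$. A small *constant* $\delta$ therefore leaves enough nearly independent regions to average out an exponentially large variance. The remaining long-range covariance is $\beta^2de^{-n}$, which explains the choice $n\asymp\log d$.

## 4 Convergence Guarantee

We use the total variation distance $\operatorname{TV}\in[0,1]$ and the maximum mean discrepancy (MMD). For a kernel $k'$, the latter is given by $\operatorname{MMD}(p,p')^2=\iint k'\,d(p-p')\,d(p-p')$.

In this section, $d$ is sufficiently large and $\varepsilon\in[e^{-cd},1/2]$. Unless stated otherwise, the constants $C,c>0$ depend only on $\kappa,\beta,\ell$.

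### 4.1 Integration with a Fixed Design

**Theorem 1.** *There is a deterministic design of $N\le d^{C\log(d/\varepsilon)}$ points for which the following holds with probability at least $1-e^{-d}$. For every Borel set $S\subset\Theta$ of volume at least $2^{-d}$, and every measurable map $\vartheta$ from $\Theta$ into the unit ball of a separable Hilbert space,*
$$
\mathbb E\bigg[\Big\|\int_S\vartheta\,(q-U_N)\Big\|^2\,\bigg|\,\mathrm{data}\bigg]\le\varepsilon^2\Big(\int_SU_N\Big)^2.\tag{2}
$$
*In particular, put $Z_N=\int_\Theta U_N$. For the MMD of any continuous kernel bounded by one,*
$$
\mathbb P\big(|Z/Z_N-1|>\sqrt\varepsilon\big)\le2\varepsilon,\qquad \mathbb E\operatorname{MMD}(p,U_N/Z_N)\le3\varepsilon .
$$

### 4.2 Sampling in Total Variation

**Theorem 2.** *For a suitable constant $\delta$ and suitable $n,J\le C\log(d/\varepsilon)$, Algorithm 1 makes at most $d^{C\log(d/\varepsilon)}$ evaluations and satisfies*
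$$
\mathbb E\,\operatorname{TV}\big(\operatorname{Law}(\theta^*\mid f),\,p\big)\le\varepsilon .
$$

Here the law of $\theta^*$ is taken over the random seed, and the outer expectation is over $f$. The theorem allows arbitrarily large $\beta$ and nowhere differentiable $f$.

### 4.3 Approximation Error of the Surrogate

Neither theorem can be explained by convergence of the regression.

**Proposition 2.** *Let $\kappa$ be Matérn with smoothness $s$, and fix $B>0$. There is $c>0$, depending also on $B$, such that the following holds for large $d$ and every strategy with $N\le\exp(d^{1/20})$. Outside a set of volume at most $e^{-Bd}$,*
$$
\sigma_N^2\ge v_N:=c\,d\,\Big(1+\frac{\log N}{\log d}\Big)^{-s}.
$$
*Moreover, $\int_\Theta e^{m_N}\le2e^{-v_N/2}\int_\Theta U_N$ with probability at least $1-e^{-d}$.*

At the budget $N=d^{O(\log d)}$, we have $v_N\gtrsim d/(\log d)^s$. The exploration term then supplies almost all of $Z_N$, and Theorem 1 shows that it supplies the correct amount. Reducing the variance to order one would take at least $\exp(d^{c})$ evaluations.

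The same construction also gives a guarantee without a prior.

**Proposition 3.** *There is a deterministic design of at most $d^{C\log(d/\varepsilon)}$ points with the following property. For every $f$ in the reproducing kernel Hilbert space of $k$ with $\|f\|_k^2\le d$, the density $\bar p\propto e^{m_N}$ satisfies $\operatorname{KL}(p\|\bar p)+\operatorname{KL}(\bar p\|p)\le\varepsilon$.*

## 5 Limits of Bandit Strategies

Theorem 1 uses no adaptivity, so one might hope that a good bandit strategy reduces its cost to a polynomial. In general it cannot.

**Theorem 3.** *Assume the kernel and tail conditions. Fix $\lambda>1$ and $K,u,\gamma>0$. There is $\ell_0>0$ such that the following holds for every fixed $\ell\le\ell_0$ and*
$$
\beta=\lambda\sqrt{2\log(1/\ell)}.
$$
*For each $d$, take any strategy that evaluates $N\le d^{K\log d}$ points $\theta_1,\dots,\theta_N$. Then, as $d\to\infty$:*

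1. *With probability tending to one, $p\big(\bigcup_{n\le N}B(\theta_n,u)\big)\le\exp(-d^{4/5})$.*
2. *If the strategy outputs a point $\theta^*$, then*
$$\liminf\ \mathbb E\operatorname{TV}\big(\operatorname{Law}(\theta^*\mid f),p\big)\ge1-1/\lambda-\gamma .$$
3. *If it outputs a probability measure $\hat p$, such as a weighted sample, then for the kernel $\kappa(D)$,*
$$\liminf\ \mathbb E\operatorname{MMD}(p,\hat p)^2\ge1-1/\lambda-\gamma .$$

**Remark 2 (Source of the Difficulty).** These targets are concentrated. The proof shows that a ball of constant $D$-radius around one true sample has expected mass at least $1-1/\lambda-\gamma$. The difficulty is to locate it. Many peaks compete, and their ranking depends on a component of $f$ whose length scale is shorter by a factor of order $\sqrt{\log d}$. We reveal the rest of $f$ to the strategy, and show that it cannot inspect this component on enough peaks.

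Taking $\lambda=2$, $K=1$ and $\gamma=1/10$, and using $\operatorname{MMD}^2\le2$ for the kernel $\kappa(D)$, gives the matching bounds.

**Corollary 1.** *Assume both conditions. Let $\ell$ be a sufficiently small constant and $\beta=2\sqrt{2\log(1/\ell)}$. Let $N^*(d)$ be the least number of evaluations with which a strategy attains expected total variation error at most $1/4$. For large $d$,*
$$
d^{\log d}\le N^*(d)\le d^{C\log d}.
$$
*The same bounds hold for expected MMD at most $1/4$ under the kernel $\kappa(D)$. In that case a fixed design attains the upper bound.*

## 6 Related Work

Normalized GP-UJB is the marginal approximation of Stuart and Teckentrup (2018); see also Sinsbeck and Nowak (2017) and Järvenpää et al. (2021). The bounds of Stuart and Teckentrup, and Proposition 1 of Matsubara et al. (2025), become informative when the regression error is small. Roberts et al. (2026) call this approximation the expected unnormalized posterior, and warn that it is sensitive to large surrogate variance. Theorem 1 identifies a regime in which that variance diverges and the approximation is still accurate.

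Holzmüller and Bach (2025) give worst-case sampling rates in fixed dimension, and He and Zhang (2025) give exponential worst-case bounds in growing dimension. Vence-Nogueira (2026) shows that sampling an $L$-Lipschitz tilt of a Gaussian costs $\Theta(Le^{L^2/8})$ evaluations. This is exponential when $L^2\asymp d$, as in our scaling.

For random landscapes, Benning and Döring (2026) analyze a fixed number of gradient steps. El Alaoui et al. (2022) prove low-temperature hardness of sampling in the Sherrington–Kirkpatrick model for stable algorithms. The closest precedent is Ho and Maillard (2022). For a branching random walk whose internal nodes can be queried, they give a recursive sampler at high temperature and a stretched-exponential lower bound at low temperature. Algorithm 1 follows their recursive pattern. Here only values of the full field are available, and the upper bound holds at every temperature. We are not aware of earlier quasi-polynomial upper or lower bounds for our problem.

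Several ideas in the proofs are borrowed. The second-moment argument is that of multiplicative chaos (Kahane, 1985). The link between $d^n$ observations and polynomials of degree $n$ is familiar from kernel regression (Ghorbani et al., 2021). The design combines Richardson extrapolation, Maurey's sampling argument, and a determinant estimate in the style of DeVore et al. (2013). The lower bound uses the freezing transition of the random energy model (Derrida, 1981), an overlap gap (Gamarnik, 2021), and the perturbation approach to multiple peaks (Chatterjee, 2014; Ding et al., 2015).

## 7 Conclusion

Under a known isotropic GP model in the scaling considered here, sampling takes at most quasi-polynomially many evaluations. For Matérn kernels with suitable hyperparameters, it takes that many. The upper bound comes from shortening the range of the regression error, after which GP-UJB accounts correctly for what remains unknown. This suggests that high-dimensional design criteria should target posterior covariances between distant points.

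We leave open the exact cost for the Gaussian kernel, the range of hyperparameters for which polynomially many evaluations suffice, and the effect of estimating the kernel from the same evaluations.

## References

- Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.
- Benning, F. and Döring, L. (2026). Gradient span algorithms make predictable progress in high dimension. *JMLR* 27.
- Chatterjee, S. (2014). *Superconcentration and Related Topics*. Springer.
- Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24.
- DeVore, R., Petrova, G. and Wojtaszczyk, P. (2013). Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.* 37.
- Ding, J., Eldan, R. and Zhai, A. (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Ann. Probab.* 43.
- El Alaoui, A., Montanari, A. and Sellke, M. (2022). Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. *FOCS*.
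- Gamarnik, D. (2021). The overlap gap property: a topological barrier to optimizing over random structures. *PNAS* 118.
- Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49.
- He, Y. and Zhang, C. (2025). On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200.
- Ho, F.-H. and Maillard, P. (2022). Efficient approximation of branching random walk Gibbs measures. arXiv:2107.11465.
- Holzmüller, D. and Bach, F. (2025). Convergence rates for non-log-concave sampling and log-partition estimation. *JMLR* 26.
- Järvenpää, M., Gutmann, M. U., Vehtari, A. and Marttinen, P. (2021). Parallel Gaussian process surrogate Bayesian inference with noisy likelihood evaluations. *Bayesian Anal.* 16.
- Kahane, J.-P. (1985). Sur le chaos multiplicatif. *Ann. Sci. Math. Québec* 9.
- Matsubara, T., Duncan, A., Cotter, S. and Zygalakis, K. (2025). Sampling as bandits: evaluation-efficient design for black-box densities. arXiv:2509.01437.
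- Panchenko, D. (2013). *The Sherrington–Kirkpatrick Model*. Springer.
- Roberts, A. G., Dietze, M. C. and Huggins, J. H. (2026). Surrogate-based Bayesian inference: uncertainty quantification and active learning. arXiv:2603.13646.
- Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Ann. of Math.* 39.
- Sinsbeck, M. and Nowak, W. (2017). Sequential design of computer experiments for the solution of Bayesian inverse problems. *SIAM/ASA J. Uncertain. Quantif.* 5.
- Stuart, A. M. and Teckentrup, A. L. (2018). Posterior consistency for Gaussian process approximations of Bayesian posterior distributions. *Math. Comp.* 87.
- Vence-Nogueira, R. (2026). The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381.

---

# Supplementary Material

Supplement A collects preliminary lemmas, and Supplement B proves the results of the main text.

**Notations.** Points of $\Theta$ are written $x,y,z$, and $\sigma_0^2=\beta^2d$. A Euclidean ball of radius $r\sqrt d$ has volume at most $(\sqrt{2\pi e}\,r)^d\le(5r)^d$. A variable $Y$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{t(Y-\mathbb EY)}\le e^{t^2\sigma^2/2}$ for all real $t$.

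## A Preliminary Lemmas

### A.1 Preliminary Lemmas on Gaussian Fields

We use the following standard facts about bounded, continuous, centered Gaussian fields (Adler and Taylor, 2007, Chapters 1–2; Panchenko, 2013, Chapter 1).

- **(G1) Dudley's bound.** If the increments of $g$ have variance at most those of $f$, then $\mathbb E\sup_{x\in B(z,u)}|g(x)-g(z)|\le C(\kappa,u)\beta d$. This follows from the kernel condition and the covering bound $(3u/r)^d$ at $D$-scale $r\le u$. The constant does not depend on $\ell$.
- **(G2) Concentration.** If $g$ has variance at most $\sigma^2$ at each point and $F$ is 1-Lipschitz for the supremum norm, then $F(g)$ is $\sigma$-sub-Gaussian.
- **(G3) Sudakov–Fernique.** Let $e_n$ be the expected maximum of $n$ independent standard normals. If $\mathbb E(Y_i-Y_j)^2\ge2\sigma^2$ for all $i\ne j$, then $\mathbb E\max_{i\le n}Y_i\ge\sigma e_n$. Also $e_n\sim\sqrt{2\log n}$, and $e_n\ge c_0\sqrt{\log n}$ for an absolute constant $c_0\in(0,1]$.
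- **(G4) Integration by parts.** If the covariances of $h$ and $\tilde h$ differ by at most $\eta$ on $S\times S$, then $|\mathbb E\log\int_Se^{v+h}-\mathbb E\log\int_Se^{v+\tilde h}|\le\eta$ for every bounded $v$. Also,
$$\mathbb E\int f\,dp=\sigma_0^2\Big(1-\mathbb E\iint\kappa(D)\,dp\,dp\Big).$$

**Lemma 1.** *There is $B_0=B_0(\kappa,\beta,\ell)$ such that every strategy satisfies $\mathbb P(\sup_N\|m_N\|_\infty>B_0d)\le e^{-d}$.*

*Proof.* The quantity $\|m_N\|_\infty$ is bounded by the conditional expectation of $\|f\|_\infty$ given the history, which is a martingale. Apply Doob's inequality to its exponential and use (G2). The martingale ever exceeds $\mathbb E\|f\|_\infty+\sqrt2\beta d$ with probability at most $e^{-d}$. By (G1), $\mathbb E\|f\|_\infty=O(d)$. ∎

### A.2 Preliminary Lemmas on Hilbert Spaces

**Lemma 2.** *Let $\mathcal X$ be a compact subset of a Hilbert space. Suppose its elements have norm at most $B$ and lie within $\omega$ of a subspace of dimension at most $r$, where $r\ge1$. Then there are at most $2r$ elements $\chi_j\in\mathcal X$ such that each $\chi\in\mathcal X$ lies within $\sqrt{2B\omega}$ of some $\sum_jc_j\chi_j$ with all $|c_j|\le1$.*

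*Proof.* Choose $\min(2r,\dim\operatorname{span}\mathcal X)$ elements spanning a parallelepiped of maximal volume. Let $\sum_jc_j\chi_j$ be the projection of $\chi$ onto their span, and let $\eta$ be the norm of the residual. Replacing $\chi_j$ by $\chi$ multiplies the volume by at least $|c_j|$, so $|c_j|\le1$.

If fewer than $2r$ elements were chosen, then $\eta=0$. Otherwise maximality gives, for each $j$,
$$
\eta\le\operatorname{dist}(\chi,\operatorname{span}_{i\ne j}\chi_i)\le\operatorname{dist}(\chi_j,\operatorname{span}_{i\ne j}\chi_i)\le\operatorname{dist}(\chi_j,\operatorname{span}_{i<j}\chi_i).
$$
Thus $\eta^{4r}$ is at most the Gram determinant. The $r$ largest Gram eigenvalues sum to at most $2rB^2$. By the Eckart–Young theorem, the $r$ smallest sum to at most $2r\omega^2$. The AM–GM inequality bounds the determinant by $(2B\omega)^{2r}$. ∎

The next lemma shows that a limited number of evaluations can reveal a short-scale field only near a limited number of places.

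**Lemma 3.** *Fix $\rho,\ell>0$ and let $d$ be large. Let $\rho^{-2}\le T\le d^{1/20}$ and $H=T\rho^2$. Let $\varphi$ be a feature map on $\Theta$ with*
$$
\langle\varphi(x),\varphi(y)\rangle=\int e^{-tD(x,y)^2}\,\tilde\nu(dt),
$$
*where $\tilde\nu$ is a probability measure on $[T,2T]$. Let $P$ project onto the span of at most $d^{H/100}$ features. Then*
$$
S=\{x\in\Theta:\|P\varphi(x)\|>2e^{-H/32}\}
$$
*is covered by at most $\exp(d^{1/3})$ balls $B(z,\rho)$ with $z\in\Theta$.*

*Proof.* Rescale so that $D$ is the Euclidean distance. Then $\Theta$ lies within $1/\ell$ of its center $z$. It suffices to bound the size of a finite, nonempty, $\rho$-separated set $Y\subset S$. Put $\tau=d^{-1/8}$ and $L=d^{H/64}$.

**Passing to a Spread Subset:** Suppose some unit vector $v$ satisfies $\langle y-z,v\rangle\ge\tau$ for at least a fraction $1/L$ of the current points. Keep only those points, and move $z$ to $z+\tau v$. Each retained value of $\|y-z\|^2$ falls by at least $\tau^2$. Repeating this step therefore stops after at most $(\ell\tau)^{-2}$ rounds.

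We obtain a subset $Y'$ with $|Y|\le L^{(\ell\tau)^{-2}}|Y'|$. In every direction $v$, less than a fraction $1/L$ of $Y'$ satisfies $\langle y-z,v\rangle\ge\tau$. We claim that $|Y'|=1$. This proves the lemma, since $(\ell\tau)^{-2}\log L=O(d^{3/10}\log d)$.

**Splitting by Degree:** Suppose $|Y'|\ge2$. At most one point of $Y'$ is at distance less than $\rho/2$ from $z$. Let $Y''$ consist of the others, so $|Y''|\ge|Y'|/2$. With $w=y-z$ and $w'=y'-z$,
$$
\langle\varphi(y),\varphi(y')\rangle=\sum_{j\ge0}\int e^{-t\|w\|^2-t\|w'\|^2}\frac{(2t\langle w,w'\rangle)^j}{j!}\,\tilde\nu(dt).
$$
Every term is positive semidefinite. After an isometric embedding, we may write $\varphi=\varphi^-\oplus\varphi^+$, where $\varphi^-$ carries the terms with $j<H/4$.

On $Y''$, the squared norm $\|\varphi^-\|^2$ is an average of probabilities that a Poisson variable of mean $2t\|w\|^2\ge H/2$ is below $H/4$. Hence $\|\varphi^-\|^2\le e^{-H/16}$.

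Now consider the Gram matrix of $\varphi^+$ on $Y''$. Its entries have modulus at most one. In each row, at most a fraction $4/L$ of the entries have $|\langle w,w'\rangle|\ge\tau/\ell$. Since $4T\tau/\ell\le d^{-1/16}$ for large $d$, every other entry has modulus at most
$$
\sum_{j\ge H/4}d^{-j/16}/j!\le2/L .
$$
The largest eigenvalue is thus at most $6|Y''|/L$. It follows that $\sum_{y\in Y''}\|P\varphi^+(y)\|^2\le6|Y''|\operatorname{rank}(P)/L$. So some $y\in Y''$ has
$$
\|P\varphi^+(y)\|^2\le6d^{H/100-H/64}\le e^{-H/16},
$$
where we used $H\ge1$ and that $d$ is large. Then $\|P\varphi(y)\|\le2e^{-H/32}$, contradicting $y\in S$. ∎

Since $S$ is relatively open, the centers can be chosen greedily from a fixed countable dense set. The cover is then a measurable function of the design.

## B Proofs

### B.1 Proof of Proposition 1

After rescaling, $Q=[0,1]^d$ and $k(x,y)/\sigma_0^2=\int e^{-t\|x-y\|^2/d}\,\nu(dt)$ for some probability measure $\nu$. No constant below depends on this measure. Call $x,y$ *far* if $\|x-y\|^2\ge\delta^2d$. Define
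$$
\phi_t(u)=e^{-tu^2/d}\Big(\frac{(2t/d)^{j/2}u^j}{\sqrt{j!}}\Big)_{j\ge0},\qquad\varphi_t(x)=\bigotimes_{i=1}^d\phi_t(x_i).
$$
Then $\langle\varphi_t(x),\varphi_t(y)\rangle=e^{-t\|x-y\|^2/d}$. Viewed in the vector-valued space $L^2(\nu)$, the family $\varphi(x)=(\varphi_t(x))_t$ is a feature map for $k/\sigma_0^2$.

**Smoothed Features:** Form $x^s$ by independently replacing each coordinate of $x$, with probability $s$, by a uniform element of $\{0,1\}$. With $\bar\phi_t=(\phi_t(0)+\phi_t(1))/2$, put
$$
\psi_t(x,s)=\mathbb E\varphi_t(x^s)=\bigotimes_i\big[\phi_t(x_i)+s(\bar\phi_t-\phi_t(x_i))\big].
$$
This is a polynomial in $s$. Writing $\bar t=\min(t,d)$, we claim that
$$
\|\psi_t(x,s)\|\le e^{2|s|t}\qquad(s\in\mathbb C,\ |s|\le1),\tag{S1}
$$
$$
0\le\langle\psi_t(x,s),\psi_t(y,s')\rangle\le e^{-\delta^2\bar t/8}\qquad(x,y\text{ far},\ s,s'\in[0,\tfrac12]),\tag{S2}
$$
$$
\|\psi_t(x,s)\|\le e^{-s\bar t/32}\qquad(s\in[0,\tfrac12]).\tag{S3}
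$$

For (S1), the vector $\bar\phi_t-\phi_t(x_i)$ has squared norm at most $2t/d$, and its inner product with $\phi_t(x_i)$ has modulus at most $t/d$. Each tensor factor therefore has squared norm at most $1+4|s|t/d$.

For the other two claims, the inner product equals $\prod_i\mathbb E\exp(-t(x_i^s-y_i^{s'})^2/d)$, with independent replacements. We use $1-e^{-tv/d}\ge v\bar t/(2d)$ for $v\in[0,1]$. With probability at least $1/4$, neither coordinate is replaced, which gives (S2). If $x=y$ and $s=s'$, the two coordinates differ by at least $1/2$ with probability at least $s(1-s)\ge s/2$. This gives (S3).

**Extrapolation to $s=0$:** Let $\varrho=\delta^2/96$, $s_0=\varrho/(2e^7)$ and $T_*=1200n/s_0$. Take $C_\delta$ large enough that $T_*\le d$, so that also $n/\varrho\le d$.

Use the nodes $s_j=s_0(1+j/n)$ for $0\le j\le n$. Let $w_j$ be the Lagrange weights that recover the value at zero of any polynomial of degree at most $n$. Then
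$$
\sum_j|w_j|\le\sum_j\frac{(2n)^n}{j!\,(n-j)!}=\frac{(4n)^n}{n!}\le e^{3n}.
$$
Put $\chi(x)=\sum_jw_j\psi(x,s_j)$ and $\Delta(x)=\varphi(x)-\chi(x)$. Thus $\|\chi\|\le e^{3n}$ and $\|\Delta\|\le e^{4n}$.

If $t\le n/\varrho$, then (S1) and Cauchy's estimate on the circle $|s|=\varrho$ give
$$
\|\Delta_t(x)\|\le e^{3n}e^{2n}\sum_{i>n}e^{-7i}\le e^{-2n}.
$$
If $t>n/\varrho$ and $x,y$ are far, then (S2) gives $|\langle\Delta_t(x),\Delta_t(y)\rangle|\le e^{8n}e^{-12n}$. Integrating over $t$,
$$
|\langle\Delta(x),\Delta(y)\rangle|\le e^{-4n}\qquad\text{for far }x,y.\tag{S4}
$$

**A Low-Dimensional Approximation:** For $t>T_*$, (S3) gives $\|\chi_t(x)\|\le e^{-34n}$.

For the remaining part, let $\varphi^{\rm lo}=(\varphi_t\mathbf 1_{t\le T_*})_t$. For complex $u$ we have $\|\phi_t(u)\|^2=e^{4t(\operatorname{Im}u)^2/d}$. So for $z\in Q$, the entire function $\zeta\mapsto\varphi^{\rm lo}(\zeta z)$ has norm at most $e^{8T_*}$ on $|\zeta|=2$. Its Taylor polynomial of degree $L=\lceil13T_*\rceil$ has error at most $e^{8T_*}2^{-L}\le e^{-37n}$ at $\zeta=1$.

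That polynomial takes values in the span of the partial derivatives of $\varphi^{\rm lo}$ at zero of order at most $L$. This span does not depend on $z$ and has dimension at most $r=(d+1)^L$. Each $\chi(x)$ is a signed average of features of points of $Q$, with total weight at most $e^{3n}$. Hence every $\chi(x)$ lies within $2e^{-34n}\le e^{-33n}$ of this span.

**The Design:** By Lemma 2, there are at most $2r$ vectors $\chi(x^{(i)})$ whose combinations, with coefficients bounded by one, approximate every $\chi(x)$ within $e^{-10n}$.

Each $\psi(x^{(i)},s_j)$ is the mean of a random unit vector $\varphi(z)$ with $z\in Q$. By computing the variance of an independent sample, some average of $n'$ such features is within $1/\sqrt{n'}$ of it. Take $n'=\lceil4r^2e^{26n}\rceil$, and let $X$ consist of all points used. Then $|X|\le2r(n+1)n'\le d^{C_\delta n}$. If $P$ projects onto the span of their features,
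$$
\|(I-P)\chi(x)\|\le e^{-10n}+2re^{3n}/\sqrt{n'}\le e^{-9n}.
$$

Put $\tilde\Delta=\varphi-P\chi=\Delta+(I-P)\chi$ and $R(x,y)=\langle\tilde\Delta(x),\tilde\Delta(y)\rangle$. Then $|R|\le e^{10n}$. For far pairs, (S4) gives $|R|\le e^{-4n}+2e^{-5n}+e^{-18n}\le e^{-n}$.

Finally, let $P'$ be the projection associated with any design containing $X$. The kernel $k_N/\sigma_0^2$ is the Gram kernel of $(I-P')\varphi=(I-P')\tilde\Delta$. Hence $k_N/\sigma_0^2\preceq R$. ∎

### B.2 Proof of Theorem 1

We prove a version that applies at every level of Algorithm 1.

**Lemma 4.** *There is $\delta=\delta(\kappa,\beta,\ell)$ with the following property. Suppose a strategy has evaluated $X(Q,n,\delta)$, and its history satisfies $\|m_N\|_\infty\le B_0d$. Let $S\subset Q$ have volume at least $2^{-d}\operatorname{Vol}(Q)$. Then (2) holds, conditionally on the history, with $\varepsilon^2$ replaced by*
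$$
\exp(\sigma_0^2e^{-n})-1+2e^{-d}.
$$

*Proof.* Let $\mu$ be the probability measure on $S$ with density proportional to $U_N$. The oscillation of $\log U_N$ is at most $(2B_0+\beta^2)d$. Therefore
$$
\pi_0:=(\mu\otimes\mu)\{\|x-y\|<\delta\operatorname{diam}Q\}\le\big(10\,\delta\,e^{2B_0+\beta^2}\big)^d.
$$
Choose the constant $\delta$ so that $\pi_0\le e^{-11\sigma_0^2-21d}$.

Conditionally, $q/U_N$ has mean one and covariance $e^{k_N}-1$. The left side of (2), divided by $(\int_SU_N)^2$, equals
$$
\sum_{j\ge1}\frac{\sigma_0^{2j}}{j!}\iint\langle\vartheta(x),\vartheta(y)\rangle\Big(\frac{k_N(x,y)}{\sigma_0^2}\Big)^j\mu(dx)\,\mu(dy).
$$
Put $j_0=\lceil(\sigma_0^2+d)/n\rceil$ and $i=\min(j,j_0)$. We have both $k_N/\sigma_0^2\preceq R$ and $k_N/\sigma_0^2\preceq\kappa(D)$. The Schur product theorem gives
$$
(k_N/\sigma_0^2)^j\preceq R^i\,\kappa(D)^{j-i},
$$
and the order is preserved on multiplying by $\langle\vartheta(x),\vartheta(y)\rangle$. Separating far and near pairs, the $j$th double integral is at most $e^{-ni}+e^{10nj_0}\pi_0$. The sum is therefore at most
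$$
\exp(\sigma_0^2e^{-n})-1+e^{\sigma_0^2-nj_0}+e^{\sigma_0^2+10nj_0}\pi_0 .
$$
Since $\sigma_0^2+d\le nj_0\le\sigma_0^2+2d$, each of the last two terms is at most $e^{-d}$. ∎

We now prove the theorem. Take $Q=\Theta$ and $n=\lceil\log(4\sigma_0^2/\varepsilon^2)\rceil$. For small $c$ and large $d$, we have $n\le d/C_\delta$ and $2e^{-d}\le\varepsilon^2/2$. Lemmas 1 and 4 give (2).

The bound for $Z$ follows from Chebyshev's inequality with $\vartheta=1$. For the MMD, let $\vartheta$ be the feature map of its kernel. Then
$$
\operatorname{MMD}(p,U_N/Z_N)\le\frac1{Z_N}\Big\|\int\vartheta\,(q-U_N)\Big\|+\Big|\frac Z{Z_N}-1\Big|.
$$
The conditional expectation is at most $2\varepsilon$ on the event of Lemma 1. Its complement contributes at most $2e^{-d}\le\varepsilon$. ∎

### B.3 Proof of Theorem 2

For a probability measure $\mu$ and a nonzero finite positive measure $\mu'$,
$$
\operatorname{TV}\big(\mu,\mu'/\|\mu'\|_1\big)\le\|\mu-\mu'\|_1.\tag{S5}
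$$
By the kernel condition, some $J\le C\log(d/\varepsilon)$ satisfies $2\sigma_0^2(1-\kappa(2^{-J}/\ell))\le\varepsilon^2/64$. Choose $\delta$ and $n$ as in Supplement B.2 for the accuracy $\varepsilon'=\varepsilon/(2J)$. The number of evaluations is at most $Jd^{C_\delta n}+1\le d^{C\log(d/\varepsilon)}$.

An exact sampler would move from a cube $Q$ to its child $Q'$ with probability $p(Q')/p(Q)$, and finally draw from $p$ restricted to the last cube. Given $f$, couple it with Algorithm 1 step by step. The expected error is at most the sum of the expected total variation distances between the transition laws, along the path of Algorithm 1.

By (S5), the distance at level $j$ is at most
$$
\sum_{Q'\text{ child of }Q_j}\frac{|\int_{Q'}(q-U_N)|}{\int_{Q_j}U_N}.
$$
Apply Lemma 4 to each child. When $\|m_N\|_\infty\le B_0d$, the conditional expectation of this sum is at most $\varepsilon'$. By Lemma 1, each level contributes at most $\varepsilon'+e^{-d}$.

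After the center of $Q_J$ is evaluated, $\sigma_N^2\le\varepsilon^2/64$ on $Q_J$. On this cube, the conditional mean of $|q/U_N-1|$ is at most $(e^{\sigma_N^2}-1)^{1/2}\le\varepsilon/4$. By (S5), the last step contributes at most $\varepsilon/4$. The total is at most $\varepsilon/2+Je^{-d}+\varepsilon/4\le\varepsilon$. ∎

### B.4 Proof of Proposition 2

We may assume $B\ge2B_0+\beta^2$. Choose $\rho$ with $5\rho\ell\le e^{-B-1}$, and put $T=100\rho^{-2}(1+\log N/\log d)$. For large $d$, Lemma 3 applies with $\tilde\nu=\nu(\cdot\mid[T,2T])$ and with $P$ projecting onto the evaluated features. Since $H\ge100$, it gives $\|P\varphi(x)\|\le1/2$ outside a set $S$ of volume at most $\exp(d^{1/3})(5\rho\ell)^d\le e^{-Bd}$.

Let $V=\sigma_0^2\nu([T,2T])\asymp dT^{-s}$. Then $k\succeq V\langle\varphi(\cdot),\varphi(\cdot)\rangle$. Posterior variance is the least error of a linear predictor, so it is monotone in this order. Hence $\sigma_N^2\ge V(1-\|P\varphi\|^2)\ge3V/4\ge v_N$ off $S$, for small $c$.

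On the event of Lemma 1, $\int_\Theta U_N\ge e^{-B_0d}$. Therefore
$$
\int_\Theta e^{m_N}\le\big(e^{-v_N/2}+e^{(2B_0-B)d}\big)\int_\Theta U_N\le2e^{-v_N/2}\int_\Theta U_N ,
$$
because $v_N\le\beta^2d$. ∎

### B.5 Proof of Proposition 3

Both $|f|$ and $|m_N|$ are at most $\beta d$, so the densities $p$ and $\bar p$ are at most $e^{2\beta d}$. Use the design $X(\Theta,n,\delta)$ with $5\delta e^{2\beta}\le e^{-11}$ and $n=\lceil\log(8\beta^2d^2/\varepsilon^2)\rceil$.

Let $\varsigma$ be the sign of $f-m_N$. For $\mu\in\{p,\bar p\}$, the Cauchy–Schwarz inequality in the reproducing kernel Hilbert space and Proposition 1 give
$$
\Big(\int|f-m_N|\,d\mu\Big)^2\le d\iint\varsigma(x)\varsigma(y)k_N(x,y)\,d\mu\,d\mu\le\beta^2d^2\big(e^{-n}+e^{10n-11d}\big)\le\frac{\varepsilon^2}4 .
$$
The sum of the two divergences equals $\int(f-m_N)\,d(p-\bar p)$, which is at most $\varepsilon$. ∎

### B.6 Proof of Theorem 3

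Put $M=\sqrt{2\log(1/\ell)}$ and $\mathcal E=\lambda M^2d$. Then $\beta=\lambda M$, $\mathcal E=\beta Md$ and $\sigma_0^2=\lambda\mathcal E$.

We use three lemmas. The first describes the landscape. In it, $o(1)$ tends to zero as $\ell\to0$, uniformly in $d$.

**Lemma 5.** *Fix $\lambda>1$ and $0<u_0\le1<u_1$. There is $\zeta\in(0,1)$ such that the following holds for all small $\ell$. Let $g$ be a centered GP with covariance $\sigma_0^2\int e^{-tD^2}\nu'(dt)$, where $0\le\nu'\le\nu$ has mass at least $1-1/M$. Put $F(g)=\sup_{z\in\Theta}\log\int_{B(z,1)}e^g$. Then*
$$
\mathbb E\sup g\le(1+o(1))\,\mathcal E,\qquad\mathbb EF(g)\ge\big(\lambda-\tfrac12-o(1)\big)M^2d .
$$
*With probability at least $1-3e^{-d}$, the set $A=\{g>(1-\zeta)\mathcal E\}$ has both of these properties:*

- *(a) no two points of $A$ have $D$-distance in $[u_0,u_1]$;*
- *(b) $\log\int_{\Theta\setminus A}e^g\le F(g)-3d$.*

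*Proof.* Cover $\Theta$ by at most $(2/\ell)^d=e^{(M^2/2+\log2)d}$ balls $B(z,1)$. By (G1), (G2) and the maximal inequality for sub-Gaussian variables, $\mathbb E\sup g\le\beta d(M+C)$. Here and below in this proof, $C$ does not depend on $\ell$ or $d$.

For (a), put $s_*^2=(1+\kappa(u_0))/2<1$. For each ball of the cover, take the supremum of $(g(x)+g(y))/2$ over $x\in B(z,1)$ and $D(x,y)\in[u_0,u_1]$. It has mean at most $C\beta d$ and is $s_*\sigma_0$-sub-Gaussian. With probability at least $1-e^{-d}$, all these suprema are at most $\beta d(s_*(M+2)+C)$. This proves (a) with $\zeta=(1-s_*)/2$, once $M$ is large.

Next take a maximal $M$-separated subset of $(\Theta,D)$. By comparing volumes, it has at least $(5M\ell)^{-d}$ points. For each such point $z$, let $\bar g_z$ be the average of $g$ over the cube $z+(\ell/M)(\Theta-z)\subset\Theta$. This cube contains $z$, has $D$-diameter $1/M$, and has volume $(\ell/M)^d$. For $z\ne z'$,
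$$
\mathbb E(\bar g_z-\bar g_{z'})^2\ge2\sigma_0^2\big(\kappa(1/M)-1/M-\kappa(M-1)\big)=2\sigma_0^2(1-o(1)).
$$
By (G3), $\mathbb E\max_z\bar g_z\ge(1-o(1))\mathcal E$. Jensen's inequality gives $F(g)\ge\max_z\bar g_z+d\log(\ell/M)$, which proves the bound on $\mathbb EF(g)$. By (G2), $F(g)\ge\mathbb EF(g)-\sqrt2\beta d$ with probability at least $1-e^{-d}$.

Finally, $\mathbb E\int e^{g/\lambda}\le e^{M^2d/2}$. By Markov's inequality, with probability at least $1-e^{-d}$,
$$
\log\int_{\Theta\setminus A}e^g\le\Big(1-\frac1\lambda\Big)(1-\zeta)\mathcal E+\frac{M^2d}2+d=\Big(\lambda-\frac12-(\lambda-1)\zeta\Big)M^2d+d .
$$
For large $M$, this gives (b). ∎

**Choice of Parameters:** Enlarging $u$ only strengthens the theorem, so assume $\kappa(u)\le\gamma/4$. Enlarge the constant in the tail condition so that $a\ge u^2$. Set
$$
T=\frac{\log d}{10(a+4)},\qquad V=de^{-aT},\qquad b=\sqrt V\,e^{-2T}=d^{0.45},\qquad\rho^2=1000(K+1)(a+4).
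$$
Choose $u_0\le1$ with $1-\kappa(u_0)\le1/(20\lambda)$, and put $u_1=3\rho$. None of these depends on $\ell$. Now fix $\ell$ small enough for Lemma 5 and the estimates below. From here on, constants may depend on $\ell$, and $d\to\infty$.

Let $\varphi$ be the feature map of Lemma 3 for $\tilde\nu=\nu(\cdot\mid[T,2T])$. By the tail condition, $\nu'=\nu-(V/\sigma_0^2)\tilde\nu$ is a positive measure. Its mass is at least $1-\beta^{-2}\ge1-1/M$. We may therefore write
$$
f=g+h,
$$
where $g$ is as in Lemma 5, and $h$ is an independent GP with covariance $V\langle\varphi(x),\varphi(y)\rangle$. For a continuous function $v$, define
$$
\Phi(S,v)=\mathbb E_h\log\int_Se^{v+h},\qquad G(v)=\sup_{z\in\Theta}\Phi(B(z,\rho),v).
$$
Both are convex in $v$ and 1-Lipschitz for the supremum norm. The value $G(g)$ is the best expected log-mass of a ball selected without seeing $h$. The next two lemmas show that $\log Z$ exceeds this value substantially, while the region explored by a strategy does not.

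**Lemma 6.** *For some $c>0$, we have $\log Z\ge G(g)+cd^{0.9}$ with probability tending to one.*

*Proof.* Put $s=c_0b/2$ and $\tau=s/\sigma_0\le1$. Let $g'$ be an independent copy of $g$. We compare the effect of $h$ with that of $\tau g'$.

**The Perturbation Raises $G$:** Jensen's inequality and Lemma 5 give $\mathbb EG(g)\ge\mathbb EF(g)\ge0.4\,\mathcal E$ and $G(0)\le V/2\le0.1\,\mathcal E$. The field $g+\tau g'$ has the law of $\sqrt{1+\tau^2}\,g$. By convexity and $\sqrt{1+\tau^2}-1\ge\tau^2/3$,
$$
\mathbb EG(g+\tau g')\ge\mathbb EG(g)+\frac{\tau^2}3\big(\mathbb EG(g)-G(0)\big)\ge\mathbb EG(g)+\frac{s^2}{10\lambda}.\tag{S6}
$$

**Clusters:** Fix $g$ satisfying (a) and (b). By (a), $A$ splits into finitely many relatively open clusters $A_1,A_2,\dots$. Each has $D$-diameter at most $u_0$, and distinct clusters are at distance at least $u_1$. Put $A_0=\Theta\setminus A$, omitting it below if it has volume zero. Write $\Phi_i=\Phi(A_i,g)$, and order the clusters so that $\Phi_1\ge\Phi_2\ge\cdots$.

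A ball of radius $\rho$ meets at most one cluster. So (b) implies that some cluster has $\log\int_{A_i}e^g\ge\log\int_{A_0}e^g+2d$. By Jensen's inequality, $0\le\Phi_i-\log\int_{A_i}e^g\le V/2$ for all $i\ge0$. Hence $\Phi_0\le\Phi_1-d$.

For the same reason, the log-integral over a ball of radius $\rho$ is at most $\log2$ plus the larger of those over $A_0$ and over one cluster. Each of these has standard deviation at most $\sqrt V$ under $h$. Thus, for every $v$,
$$
G(v)\le\max_{i\ge0}\Phi(A_i,v)+3\sqrt d.\tag{S7}
$$
Define $\Lambda=\max_{i\ge1}\big(\Phi_i+2s\sqrt{\log i}\big)$.

**Upper Bounding the Effect of $\tau g'$:** For $i\ge1$, fix $x_i\in A_i$. Subtracting the centered variable $\tau g'(x_i)$ and applying Jensen's inequality gives
$$
\mathbb E_{g'}\Phi(A_i,g+\tau g')\le\Phi_i+s^2(1-\kappa(u_0))\le\Phi_i+\frac{s^2}{20\lambda}.
$$
For $i=0$, the expectation is at most $\Phi_0+s^2/2\le\Phi_1$.

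Each $\Phi(A_i,g+\tau g')$ is $s$-sub-Gaussian. For $i\ge1$ and $y\ge0$, it exceeds its mean by $2s\sqrt{\log i}+sy$ with probability at most $i^{-2}e^{-y^2/2}$. A union bound, which also includes $i=0$, and (S7) give
$$
\mathbb E_{g'}G(g+\tau g')\le\Lambda+\frac{s^2}{20\lambda}+C\sqrt d.\tag{S8}
$$

**Lower Bounding the Effect of $h$:** Let $\tilde h$ have the law of $h$ on each cluster, independently across clusters. The two covariances differ by at most $Ve^{-Tu_1^2}\le1$ on $A\times A$. By (G4),
$$
\mathbb E_h\log Z\ge\mathbb E_{\tilde h}\log\int_Ae^{g+\tilde h}-1 .
$$
The variables $\xi_j=\tilde h(x_j)/\sqrt V$ are independent standard normals. On $A_j$, write $\tilde h=\xi_jw_j+h_j$, where the fields $h_j$ are independent of all the $\xi_j$. Since $u_0\le1$,
$$
w_j(x)=\sqrt V\langle\varphi(x),\varphi(x_j)\rangle\in[b,\sqrt V].
$$
Consequently $\mathbb E\log\int_{A_j}e^{g+h_j}\ge\Phi_j-\sqrt V$, and $\xi_jw_j\ge b\xi_j-\sqrt V\max(-\xi_j,0)$ on $A_j$.

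Fix $i$, and restrict the integral to the cluster with the largest $\xi_j$ among $j\le i$. This choice is independent of the fields $h_j$. By (G3),
$$
\mathbb E_h\log Z\ge\Phi_i+c_0b\sqrt{\log i}-2\sqrt V-1 .
$$
Since $c_0b=2s$, maximizing over $i$ gives
$$
\mathbb E_h\log Z\ge\Lambda-C\sqrt d.\tag{S9}
$$

**Overall Bound:** Both $\log Z$ and $G(g+\tau g')$ have $L^2$ norm $O(d)$. The event on which (a) or (b) fails therefore contributes $o(1)$ to their expectations. Combining (S6), (S8) and (S9),
$$
\mathbb E\log Z\ge\mathbb EG(g)+\frac{s^2}{20\lambda}-C\sqrt d,\qquad s^2=\frac{c_0^2}4d^{0.9}.
$$
By (G2), $\log Z$ and $G(g)$ have variance $O(d)$. Chebyshev's inequality completes the proof. ∎

Now fix a strategy with $N\le d^{(K+1)\log d}$ evaluations. This leaves room for one evaluation beyond the budget of the theorem. Let $P_n$ project onto the span of $\varphi(\theta_1),\dots,\varphi(\theta_n)$, and set
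$$
\eta=d^{-1/5},\qquad S_n=\{x\in\Theta:\|P_n\varphi(x)\|>\eta\},\qquad S_0=\emptyset .
$$

**Lemma 7.** *With probability tending to one, $\log\int_{S_N}e^f\le G(g)+d^{0.85}$.*

*Proof.* Let $\mathcal F_n$ be generated by $g$, the seed and the first $n$ values. Then $\theta_n$, $P_n$ and $S_n$ are $\mathcal F_{n-1}$-measurable. Let $v_1,v_2,\dots$ be the Gram–Schmidt vectors of the evaluated features. Then
$$
\bar h_n(x):=\mathbb E[h(x)\mid\mathcal F_n]=\sqrt V\sum_{j\le n}\xi_j\langle v_j,\varphi(x)\rangle,
$$
where $\xi_j$ is standard normal given $\mathcal F_{j-1}$. For a redundant evaluation, set $v_j=0$ and $\xi_j=0$.

**The Conditional Mean Is Small off $S_n$:** For fixed $x$ and $t$, the process $\exp(t\bar h_n(x)/\sqrt V-t^2\|P_n\varphi(x)\|^2/2)$ is a martingale of mean one. Hence
$$
\mathbb P\big(\bar h_n(x)>y\sqrt V,\ \|P_n\varphi(x)\|\le2\eta\big)\le e^{-y^2/(8\eta^2)}.
$$
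We have $\|\varphi(x)-\varphi(x')\|^2\le4TD(x,x')^2$. So $\Theta$ has a net of accuracy $\eta/(dN)$ in feature space with $\exp(O(d\log^2d))$ points. Take $y=\eta\sqrt d\log^2d$, and apply a union bound over this net and over $n\le N$.

By Markov's inequality, $\sum_j\xi_j^2\le(dN)^2$ with probability tending to one. On that event, moving to the nearest net point changes $\bar h_n$ by at most $\eta\sqrt V$. It changes $\|P_n\varphi\|$ by at most $\eta$. Since $V\le d$, with probability tending to one,
$$
\bar h_n(x)\le2d^{0.8}\log^2d\qquad\text{for all }n\le N,\ x\notin S_n.\tag{S10}
$$

**Newly Explored Balls Have Typical Mass:** Here $H=T\rho^2=100(K+1)\log d$. Thus $N\le d^{H/100}$ and $2e^{-H/32}\le\eta$. Lemma 3 covers $S_n$ by at most $\exp(d^{1/3})$ balls of radius $\rho$, and the cover is $\mathcal F_{n-1}$-measurable.

Given $\mathcal F_{n-1}$, the field $h-\bar h_{n-1}$ is centered Gaussian. Adding a suitable independent centered field restores the law of $h$. By Jensen's inequality, each ball $B$ of the cover satisfies
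$$
\mathbb E\Big[\log\int_Be^{g+h-\bar h_{n-1}}\,\Big|\,\mathcal F_{n-1}\Big]\le\Phi(B,g)\le G(g).
$$
By (G2), this log-integral exceeds $G(g)+d^{0.7}$ with conditional probability at most $\exp(-d^{0.4}/2)$. Over all steps there are at most $N\exp(d^{1/3})$ balls. With probability tending to one, none exceeds this level.

The sets $S_n\setminus S_{n-1}$ partition $S_N$, and (S10) bounds $\bar h_{n-1}$ on the $n$th of them. Summing over steps and balls,
$$
\log\int_{S_N}e^f\le G(g)+d^{0.7}+2d^{0.8}\log^2d+d^{1/3}+\log N\le G(g)+d^{0.85}.\qquad∎
$$

We now prove the three claims of the theorem.

**Claim 1.** If $D(x,\theta_n)\le u$, then $u^2\le a$ gives
$$
\|P_N\varphi(x)\|\ge\langle\varphi(x),\varphi(\theta_n)\rangle\ge e^{-2Tu^2}>\eta .
$$
Thus every ball $B(\theta_n,u)$ lies in $S_N$. By Lemmas 6 and 7, with probability tending to one,
$$
p(S_N)\le\exp(d^{0.85}-cd^{0.9})\le\exp(-d^{4/5}).
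$$

**Claim 2.** Apply (G4), and Lemma 5 with $\nu'=\nu$. For small $\ell$,
$$
\mathbb E\iint\kappa(D)\,dp\,dp\ge1-\frac{\mathbb E\sup f}{\sigma_0^2}\ge1-\frac1\lambda-\frac\gamma4.\tag{S11}
$$
Given $f$, consider the test function $x\mapsto p(B(x,u))$, which takes values in $[0,1]$. Since $\kappa(D)\le\mathbf 1_{D\le u}+\gamma/4$, its expected integral under $p$ is at least $1-1/\lambda-\gamma/2$.

Append $\theta^*$ to the strategy as one further evaluation. The proof of Claim 1 then gives $\mathbb E\,p(B(\theta^*,u))\to0$. The difference between the two integrals is a lower bound on the total variation distance.

**Claim 3.** Append a draw from $\hat p$ as one further evaluation. As above, $\mathbb E\iint\kappa(D)\,dp\,d\hat p\le\gamma/4+o(1)$. Moreover,
$$
\operatorname{MMD}(p,\hat p)^2\ge\iint\kappa(D)\,dp\,dp-2\iint\kappa(D)\,dp\,d\hat p .
$$
Taking expectations and using (S11) completes the proof. ∎
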